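# Number of Support Vectors of the Hard-Margin Gaussian Nu-SVM Between the Extreme Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**—The effect of the kernel on a support vector machine (SVM) is understood when the feature vectors are almost orthogonal or almost equal. This paper studies the range in between through the number $S$ of support vectors. We consider the hard-margin $\nu$-SVM without offset, with a Gaussian kernel of width $\sigma$, trained on $N$ independent examples in a fixed dimension $d$. Labels are noiseless, and the input density is bounded above and below on class regions with regular boundaries. Put $\lambda=N\sigma^d$. For small $\sigma$ and $1\ll\lambda\le\sigma^{-d/3}\log(1/\sigma)$, we prove that the expected fraction of support vectors is of order $1/\log\lambda$. The bounds match up to constants for $d=1$, and up to a factor $(\log\log\lambda)^{d+1}$ for $d\ge2$. If the classes are a positive distance apart, larger samples have at least order $\sigma^{-4d/3}$ support vectors on average. For such classes and $d=1$, we find the order for every $N$ and every $\sigma$:
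$$\mathbb ES\asymp1+\min\{N/\log(e+N\sigma),\ \sigma^{-4/3}\}.$$
These results also give the learning curve of the hard-margin one-class SVM on the line, and a lower bound on it in every dimension.

**Index Terms**—Asymptotic properties, Gaussian kernel, learning curve, $\nu$-SVM, sparseness, total positivity.

## I. INTRODUCTION

The number of support vectors determines the cost of evaluating a support vector machine (SVM) and bounds its leave-one-out error [1]. To choose a kernel, one would therefore like to know how this number depends on it.

The extreme cases are known. Keerthi and Lin [2] described the limits of the Gaussian SVM for very small and very large widths. Ikeda [3] treated the $\nu$-SVM [4]. He showed that every example is a support vector when the feature vectors are almost orthogonal, and that the machine reduces to a linear one when they are almost equal. He used the number of support vectors to assess generalization, and left open what happens for the kernels used in practice. The first extreme has since been sharpened for high-dimensional features [5], [6]. For a fixed kernel, Steinwart [7] bounded the limiting fraction of support vectors from below by the Bayes risk, a bound that vanishes for noiseless labels. These results do not give the count when the kernel overlaps many examples but is narrow compared with the data.

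This paper determines the count in that range, for hard margins, homogeneous hyperplanes, noiseless labels and a fixed dimension $d$. Let $\sigma$ be the kernel width, so that about $\lambda=N\sigma^d$ of the $N$ examples lie within one width of a given point. One might expect a bounded number of them to be support vectors, that is, a fraction $1/\lambda$. Theorem 1 shows that the fraction is instead $1/\log\lambda$, up to a power of $\log\log\lambda$ when $d\ge2$. This holds until $\lambda$ reaches $\sigma^{-d/3}\log(1/\sigma)$. Theorem 2 treats larger samples from separated classes. On the line, it gives the order of the count for all $N$ and $\sigma$, and thus joins the two extremes of [3].

The mechanism is as follows, in units of the kernel width. Inside a class, the output of the machine stays extremely close to the margin value. A deviation of size $e^{-cH^2}$ corresponds to support vectors at spacing $1/H$. An empty ball of radius $r$ forces $H\lesssim1/r$, and the effect of a distant obstacle is at most $e^{-cH^2}$ beyond distance $H^3$. The largest nearby empty balls have volume about $(\log\lambda)/\lambda$, which gives the logarithmic law. The class boundary is at distance about $1/\sigma$, which gives the exponent $4/3$.

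That exponent is not new. Abbott and Machta [8] predicted it for the number of mass points of the optimal input to the amplitude-constrained Gaussian channel. A lower bound of that order is proved in [9], and the asymptotics of the count are treated in [10], [11]. Earlier bounds for the channel used zero counting [12] and approximation by Gaussian mixtures [13], and we use both ideas. A closer relative of our problem is the measure of minimal Gaussian energy on an interval, whose support is known to be finite [14]. All these works optimize over a continuum of locations. The logarithmic law has no counterpart there, because it is caused by the gaps of a random sample.

Section II formulates the problem. Section III states and proves the theorems. Section IV applies them to particular choices of the width, and Section V concludes. Auxiliary estimates are in the appendices.

## II. THE HARD-MARGIN NU-SVM

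### A. Formulation

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,N$, have distinct inputs, and let
$$K(x,x')=\exp(-|x-x'|^2/2\sigma^2)$$
have feature map $\phi$. With hard margins and homogeneous hyperplanes, the $\nu$-SVM finds the point nearest the origin in the convex hull of the vectors $y_i\phi(x_i)$ [3]. Up to a positive factor, its output is the function $f$ of least norm in the reproducing kernel Hilbert space $\mathcal H$ with $y_if(x_i)\ge1$ for all $i$. It is characterized by
$$f=\sum_i\alpha_iy_iK(\cdot,x_i),\quad \alpha_i\ge0,\quad y_if(x_i)\ge1,\quad \alpha_i\,(y_if(x_i)-1)=0.\tag{1}$$
In particular $\sum_i\alpha_i=\|f\|^2$. The Gram matrix is positive definite, so $\alpha$ is unique. Let $S=S_N$ be the number of support vectors, the examples with $\alpha_i>0$.

### B. Support Vectors and the Smallest Ball

The nearest point is the center of the smallest ball containing the vectors $y_i\phi(x_i)$ [3]. A new example lies outside this ball exactly when $yf(x)<1$. Let $\varepsilon_N$ be the probability of this event, averaged over an independent, identically distributed sample of size $N$.

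By (1) and uniqueness, an example is a support vector exactly when it violates the margin of the machine trained on the others. Hence
$$\varepsilon_N=\mathbb ES_{N+1}/(N+1).\tag{2}$$
If all labels are positive, the machine is the hard-margin one-class SVM [15], and $\varepsilon_N$ is its average rate of false rejection.

### C. Assumptions

Let $\Omega_+\ne\emptyset$ and $\Omega_-$ be disjoint bounded open sets. We allow $\Omega_-=\emptyset$. We assume throughout that:

- the points within distance $t$ of $\partial\Omega_+\cup\partial\Omega_-$ have volume $O(t)$ as $t\to0$, as they do for Lipschitz boundaries;
- the inputs are independent, with a common density that vanishes outside $\Omega=\Omega_+\cup\Omega_-$ and lies between two positive constants on $\Omega$;
- the label is $\pm1$ on $\Omega_\pm$.

The classes are *separated* if $\Omega_-$ is empty or at positive distance from $\Omega_+$. We write
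$$L=1/\sigma,\qquad\lambda=N\sigma^d,\qquad\Lambda=\log(e+\lambda).$$
Constants $c,C>0$ may change from line to line. They depend on the distribution, but not on $N$ or $\sigma$. The sign $\asymp$ means equality up to such constants.

### D. Rescaling and Localization

In the proofs we multiply all inputs and regions by $L$. The expected number of examples in a set $E\subset\Omega$ is then of order $\lambda|E|$. Unless stated otherwise, $L$ exceeds a large constant $L_0$.

Let $\gamma_t$ be the centered Gaussian density with covariance $tI$. Multiplying the kernel by a constant does not change $S$, so we use the kernel $\gamma_1(x-x')$. Then
$$\|F\|^2=(2\pi)^{-d}\int|\hat F(\xi)|^2e^{|\xi|^2/2}\,d\xi,\qquad |F(x)|\le\|F\|.$$

Suppose a positive atomic measure $\mu$ satisfies $\gamma_1*\mu\le2$ at its atoms. Then its mass in every unit ball is bounded by a constant depending only on $d$. Call a signed measure *tame* if its variation in every unit ball is at most $M$. We fix $M=M(d)$ so that the difference of two such measures $\mu$, or of one and Lebesgue measure $dx$, is tame. For tame $\psi$,
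$$|\gamma_t*\psi|\le C\quad(\tfrac14\le t\le1),\qquad|\gamma_1*\psi(x+i\xi)|\le Ce^{|\xi|^2/2}.\tag{3}$$

Let $G$ be the event $\sum_i\alpha_i\le e^{L/4}$. The next lemma is proved in Appendix I.

**Lemma 1:** If the classes are separated, $G$ holds for every sample. In general, $\Pr(G)\ge1-C/L$ if $\lambda\le L^{0.35d}$.

Let $\mu=\sum\alpha_i\delta_{x_i}$, summed over the positive examples at distance at least $\sqrt L$ from $\Omega_-$. Put
$$U=\gamma_1*\mu-1=\gamma_1*(\mu-dx).$$
On $G$, the negative examples contribute at most $e^{L/4}e^{-L/2}$ to $|f|$ at an atom of $\mu$. By (1), $\gamma_1*\mu\le2$ there, so $\mu-dx$ is tame. In the same way,
$$|f(x+i\xi)-1-U(x+i\xi)|\le e^{-L/4+|\xi|^2/2}\quad\text{if }\operatorname{dist}(x,\Omega_-)\ge2\sqrt L.\tag{4}$$

Call a point of $\Omega$ *deep* if it is at distance at least $3\sqrt L$ from $\partial\Omega_+\cup\partial\Omega_-$. An input fails to be deep with probability at most $CL^{-1/2}$. We argue in $\Omega_+$, and the other class is symmetric.

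## III. THE NUMBER OF SUPPORT VECTORS

### A. Slack and Spacing of Support Vectors

In the two lemmas of this subsection, $\mu$ is any positive atomic measure such that $\psi=\mu-dx$ is tame, and $U=\gamma_1*\psi$. Their constants depend only on $d$. The first lemma uses a sign-changing test function, as in covering bounds for designs [16].

**Lemma 2:** There are $H_1,C_1$ such that, if $H\ge H_1$ and $|U|\le e^{-H^2}$ on $B(x_0,H)$, then $\mu$ has an atom in $B(x_0,C_1/H)$.

*Proof:* Take $x_0=0$. Fourier transformation shows that
$$e^{i\xi\cdot x}e^{-|x|^2/4}=\gamma_1*\Phi_\xi,\qquad|\Phi_\xi(x)|=Ce^{|\xi|^2-|x|^2/2}.$$
For $|\xi|\le H/4$, the hypothesis and (3) give
$$\Big|\int e^{i\xi\cdot x}e^{-|x|^2/4}\,d\psi\Big|=\Big|\int\Phi_\xi U\,dx\Big|\le Ce^{-H^2/8}.$$

Fix a nonzero Schwartz function $\vartheta_0\ge0$ with spectrum in $B(0,1/4)$. Choose $C_1$ so that $\vartheta=(C_1^2-|x|^2)\vartheta_0$ has positive integral. Its spectrum also lies in $B(0,1/4)$, so
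$$\int\vartheta(Hx)e^{-|x|^2/4}\,d\mu=H^{-d}\Big(\int\vartheta+o(1)\Big)+O(e^{-H^2/8}).$$
This is positive for large $H$. The integrand is nonpositive for $|x|\ge C_1/H$, which proves the lemma. ∎

The second lemma is a weighted energy estimate in the manner of Agmon [17]. It needs the following Bernstein-type inequality, proved in Appendix II. Let $F=\gamma_t*\psi$ with $\frac14\le t\le1$, and let $H\ge1$ and $|z-z'|\le\epsilon/H$ with $\epsilon\le1$. Then
$$|F(z)-F(z')|\le\epsilon\int k_H(z-x)|F(x)|\,dx+Ce^{-cH^2},\tag{5}$$
where $k_H\ge0$ and $\int k_H(u)e^{|u|+|u|^2/2}du\le C_0$ for a constant $C_0\ge1$. Put $\epsilon_0=1/(4C_0)$.

**Lemma 3:** There are $H_0$ and $c_0\in(0,1)$ with the following property. Suppose that $H\ge H_0$ and

1. $|U|\le e^{-H^2}$ at the atoms of $\mu$ in $B(x_0,H^3)$;
2. every point of $B(x_0,H^3)$ is within $\epsilon_0/H$ of a point where $U\ge-e^{-H^2}$.

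Then $|U|\le e^{-c_0H^2}$ on $B(x_0,H)$, and $\mu$ has an atom within $C/H$ of $x_0$.

*Proof:* Take $x_0=0$ and $B=B(0,H^3)$. Set
$$\kappa=1+\epsilon_0H^{-4},\quad s=\frac{\kappa^2-1}2,\quad t=\frac1{1+\kappa},\quad W(z)=e^{-s|z|^2},\quad w(x)=e^{-s|x|^2/\kappa}.$$
Completing the square gives
$$w(x)\gamma_1(x-x')=\kappa^{d/2}\int W(z)\gamma_t(z-x)\gamma_t(\kappa z-x')\,dz.$$
With $v=\gamma_t*\psi$, it follows that
$$\int wU\,d\psi=\kappa^{d/2}\int W(z)v(z)v(\kappa z)\,dz.\tag{6}$$

Write $\mathcal E$ for any quantity bounded in magnitude by $Ce^{-cH^2}$. Both weights have integrals polynomial in $H$. Since $sH^6\ge\epsilon_0H^2$, their integrals outside $B$ against $dx$ or $\mu$ are $\mathcal E$. For $z\in B$ and large $H$ we have $|\kappa z-z|\le\epsilon_0/H$ and
$$W(z)\le W(z-u)\,e^{|u|+|u|^2/2},\tag{7}$$
and (7) also holds for $w$.

Apply (5) to $v$, and then use $2|v(z)v(x)|\le v(z)^2+v(x)^2$ and (7). This gives
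$$\int W(z)\,|v(z)|\,|v(\kappa z)-v(z)|\,dz\le\tfrac14\int Wv^2+\mathcal E.$$
So the right side of (6) is at least $\frac34\int Wv^2-\mathcal E$.

Next apply (5) to $U$, with $z'$ given by hypothesis 2. The negative part $U_-$ satisfies
$$\int wU_-\,dx\le\tfrac14\int w|U|\,dx+\mathcal E,$$
and hence $\int wU\,dx\ge-\mathcal E$. Hypothesis 1 gives $\int wU\,d\mu=\mathcal E$. So the left side of (6) is at most $\mathcal E$.

Therefore $\int Wv^2=\mathcal E$. Since $W\ge1/2$ on $B(0,2H)$ and $U=\gamma_{1-t}*v$, we get $U=\mathcal E$ on $B(0,H)$. The last claim is Lemma 2 with $\sqrt{c_0}\,H$ in place of $H$. ∎

### B. Examples Are Moderately Dense

**Theorem 1:** Under the assumptions of Subsection II-C, there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and $N\sigma^d\le\sigma^{-d/3}\log(1/\sigma)$,
$$\frac c\Lambda\le\frac{\mathbb ES}N\le\begin{cases}C/\Lambda,&d=1,\\ C(1+\log\Lambda)^{d+1}/\Lambda,&d\ge2.\end{cases}$$

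*Proof:* For later use we prove slightly more. The upper bound will hold for all $\lambda\le L^{0.35d}$. In both cases of Lemma 1 we will show
$$\mathbb ES\ge c\min\{N/\Lambda,\ L^{4d/3}\}.\tag{8}$$
In the range of the theorem, $N/\Lambda\le CL^{4d/3}$, so (8) is the stated lower bound. Let $\lambda_0$ be a large constant.

*Lower bound for $\lambda\le\lambda_0$.* On $G$, a deep positive example $x$ has $\gamma_1*\mu(x)\ge1/2$, by (4). By tameness, some support vector lies within distance $C$ of it. So $S$ is at least a constant times the number of occupied deep unit lattice cubes in $\Omega_+$. The expectation of that number is at least $cL^d\min(\lambda,1)\ge cN$. The complement of $G$ costs at most $CN/L$. Thus $\mathbb ES\ge cN$.

*Lower bound for $\lambda>\lambda_0$.* Put
$$H=c_1\min\{(\lambda/\log\lambda)^{1/d},\ L^{1/3}\}$$
with $c_1$ small. We have $H\ge H_0$ once $\lambda_0$ and $L_0$ are large. There is a ball of radius $cL$ such that, for each $x_0$ in it, $B(x_0,H^3+1)$ consists of deep points of $\Omega_+$.

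Cover $B(x_0,H^3)$ by $CH^{4d}\le C\lambda^4$ balls of radius $\epsilon_0/2H$. Each is empty with probability at most
$$\exp(-c\lambda H^{-d})\le\lambda^{-c/c_1^d}.$$
For small $c_1$, all are occupied and $G$ holds with probability at least $1/2$. Then (1) and (4) give both hypotheses of Lemma 3, so a support vector lies within $C/H$ of $x_0$. Summing over $c(LH)^d$ disjoint balls of radius $C/H$ proves (8).

*Upper bound: empty balls.* We may assume $\lambda>\lambda_0$. Now put $H=A(\lambda/\log\lambda)^{1/d}$ with $A$ a large constant. Since $H\le AL^{0.35}$, we have $20H\le\sqrt L$ and $2e^{-L/4}\le e^{-H^2}$.

Fix a deep $x_0\in\Omega_+$. The ball $B(x_0,1)$ contains $cH^d$ disjoint balls of radius $C_1/H$. Each is empty with probability at least $\exp(-C\lambda H^{-d})\ge\lambda^{-1/2}$, by the choice of $A$. The number of empty ones therefore has mean at least $\lambda^{1/4}$. Its variance is at most its mean, because $(1-p-q)^N\le(1-p)^N(1-q)^N$.

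By Chebyshev's inequality, one of these balls is empty and $G$ holds, except with probability
$$\pi_0\le\lambda^{-1/4}+C/L.$$
Outside this exceptional event, Lemma 2, (3) and (4) show that $g=f-1$ satisfies
$$|g(x_1)|\ge\tfrac12e^{-H^2}\ \text{ for some }x_1\in B(x_0,2H),\qquad|g(x+i\xi)|\le Ce^{|\xi|^2/2}\ \text{ for }x\in B(x_0,20H).\tag{9}$$
Cover the deep points by $C(L/H)^d$ balls $B=B(x_0,H)$ with deep centers.

*Upper bound for $d=1$.* By (9) and Jensen's formula, $g$ has at most $CH^2$ zeros in $B$. Every support vector in $B$ is such a zero. On the exceptional event we count all examples in $B$. By the Cauchy–Schwarz inequality, this adds at most $C\lambda H\sqrt{\pi_0}$ to the expectation. Hence
$$\mathbb ES\le C\big(LH+N\sqrt{\pi_0}+NL^{-1/2}\big)\le CN/\log\lambda.$$

*Upper bound for $d\ge2$.* By (2), it suffices to bound the expected probability of $\{g<0\}$ under the input distribution conditioned on $B$. Replacing $N$ by $N-1$ changes only constants.

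We use Cartan's estimate [18, Ch. I, Th. 11]. If $h$ is entire, $h(0)=1$ and $0<\delta<1$, then
$$\log|h(t)|\ge-C\big(1+\log(1/\delta)\big)\log\max_{|z|=2eR}|h(z)|$$
for $|t|\le R$, outside discs whose radii sum to at most $\delta R$. Apply it to $g/g(x_1)$ on each real line through $x_1$, with $R=3H$ and $\delta=1/\log\lambda$. Integration in polar coordinates gives
$$|\{x\in B:|g(x)|\le2\tau\}|\le C|B|/\log\lambda,\qquad\tau=\exp(-CH^2\log\log\lambda).\tag{10}$$

By (9) and Cauchy's estimates on complex discs of radius $2H$, the Taylor polynomial $P$ of $g$ at $x_0$ of degree $D$ has error at most $Ce^{2H^2}2^{-D}$ on $B$. This is at most $\tau$ for $D=\lceil CH^2\log\log\lambda\rceil$. The set $\{x\in B:P+\tau<0\}$ then contains no example, and it contains $\{x\in B:g<-2\tau\}$.

Sets defined by a polynomial inequality of degree $D$ have VC dimension at most $n=CD^d$. Given $m$ independent points, the largest probability of such a set that misses them all has expectation at most $C(n/m)\log(e+m/n)$ [19]. The number $m$ of examples in $B$ is at least $c\lambda H^d$, except with probability $C/\lambda$. For such $m$,
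$$n/m\le C(\log\log\lambda)^d/\log\lambda.$$
Adding (10), $\pi_0$, and the probability of the points that are not deep proves the upper bound. ∎

### C. Examples Are Very Dense

**Theorem 2:** Assume in addition that the classes are separated.

(a) In every dimension, for $\sigma\le\sigma_0$ and all $N\ge1$,
$$\mathbb ES\ge c\min\{N/\Lambda,\ \sigma^{-4d/3}\}.$$

(b) If $d=1$, then for all $\sigma>0$ and all $N\ge1$,
$$\mathbb ES\asymp1+\min\Big\{\frac N{\log(e+N\sigma)},\ \sigma^{-4/3}\Big\}.$$

The new point is the upper bound in (b). We must show that the slack $f-1$ cannot become too small, even when the sample has no large gaps. The tool is a reverse Cauchy–Schwarz inequality for Gaussian determinants.

Let $d=1$, and let $a$ be a finite list of real numbers, with repetitions allowed. Put $P_a(z)=\prod_j(z-a_j)$. Let $\Pi$ be the orthogonal projection onto the functions in $\mathcal H$ that vanish on $a$ with multiplicity. With $k_x=\gamma_1(\cdot-x)$, define
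$$R(x,z)=\langle\Pi k_x,\Pi k_z\rangle,\qquad R[u,z]=\det\big(R(u_i,z_j)\big)$$
for lists $u,z$ of equal length. An empty determinant is $1$.

**Lemma 4:** Let each of $u$ and $z$ consist of $m$ distinct points outside $a$.

1. The product $R[u,z]\,P_a(z_m)\prod_{j<m}(z_m-z_j)$ does not change sign as $z_m$ varies.
2. Let $T$ be the squared Euclidean distance between the increasing rearrangements of $(a,u)$ and $(a,z)$. Then
$$R[u,z]^2\ge e^{-T}R[u,u]\,R[z,z].$$

The proof is in Appendix III. We also use the following standard description of a ratio of Gram determinants, for $x$ outside $(a,u)$:
$$\Delta(x\mid u):=\Big(\frac{R[(u,x),(u,x)]}{R[u,u]}\Big)^{1/2}=\max\Big\{\frac{|F(x)|}{\|F\|}:F\ne0\text{ vanishes on }(a,u)\Big\}.\tag{11}$$

*Proof of Theorem 2:* Part (a) is (8). For $d=1$ and $L\le L_0$, Appendix V shows that $1\le S\le C$, as required. For $L>L_0$, the lower bound in (b) is (8). For any fixed $A'$, the upper bound for $\lambda\le A'L^{1/3}\log L$ was obtained in the proof of Theorem 1. It remains to prove $\mathbb ES\le CL^{4/3}$ for larger $\lambda$.

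The closure of $\Omega$ is a finite union of intervals with constant labels. Their lengths and mutual distances are of order $L$. Fix one of them, say a positive one $I=[0,\ell]$, and let $X$ be the set of inputs in $I$. Put $H=AL^{1/3}$, with a large constant $A$ to be chosen in Step 4.

Every point of $I$ is within $\epsilon_0/H$ of $X$, except with probability $CLHe^{-c\lambda/H}$. If $A'$ is large in terms of $A$, then $N$ times this probability is bounded. So we may assume that $X$ is this dense. In Steps 1–3 the constants do not depend on $A$, provided $A$ is large and $L_0$ is large in terms of $A$.

*Step 1: A comparison problem with exact signs.* Extend $X$ by a grid of spacing $\epsilon_0/H$ on the two intervals of length $3H^3$ adjacent to $I$. Train the machine on this extended set with all labels positive, and let $\eta$ be its measure of coefficients. Lemma 3 gives
$$|\gamma_1*\eta-1|\le e^{-c_0H^2}\quad\text{within distance }H^3\text{ of }I.\tag{12}$$

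Let $\tilde\mu$ be the nonnegative measure on $X$ that minimizes $\|\gamma_1*(\tilde\mu-\eta)\|$. Put $\psi=\tilde\mu-\eta$ and $V=\gamma_1*\psi$. By optimality, $V\ge0$ on $X$, and $V=0$ at the atoms of $\tilde\mu$. Thus $\gamma_1*\tilde\mu\le2$ at these atoms, and $\psi$ is tame. Moreover,
$$V\psi\le0\ \text{ on }I,\qquad\psi\le0\ \text{ outside }I.\tag{13}$$

Let $\mu_I$ be the restriction of $\mu$ to $I$. We have
$$f-1-V=\gamma_1*(\mu_I-\tilde\mu)+r,\qquad r=(f-\gamma_1*\mu_I)+(\gamma_1*\eta-1).$$
The other intervals are at distance at least $cL$. So Lemma 1 and (12) give $|r|\le2e^{-c_0H^2}$ within distance $H$ of $I$. The optimality conditions of the two problems give
$$\int(f-1-V)\,d(\mu_I-\tilde\mu)\le0.$$
Both measures have mass at most $CL$, so $\|\gamma_1*(\mu_I-\tilde\mu)\|^2\le CLe^{-c_0H^2}$. Consequently,
$$|f-1-V|\le e^{-c_0H^2/3}\quad\text{within distance }H\text{ of }I.\tag{14}$$

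By tameness and (12), there is a constant $C_2\ge2$ such that the interval $J=[-3C_2,-C_2]$ satisfies
$$V\le-\tfrac12\ \text{ on }J,\qquad\eta(J)\ge c.\tag{15}$$
Indeed, $\gamma_1*\tilde\mu\le1/4$ on $J$, and the mass of $\eta$ outside $J$ contributes at most $1/4$ to $\gamma_1*\eta(-2C_2)$.

*Step 2: The zeros of $V$ are dense.* Let $x\in I$ be at distance $t\ge H_0^3$ from the ends. By (12), Lemma 3 applies to $\tilde\mu$ at $x$, with $t^{1/3}$ in place of $H$. So an atom of $\tilde\mu$, which is a zero of $V$, lies within $Ct^{-1/3}$ of $x$.

Let $a$ list all zeros of $V$ in $I$ with multiplicity. The list is finite by (15) and analyticity. It cuts $I$ into gaps. The gap containing a point at any distance $t$ from the ends has length at most $C(1+t)^{-1/3}$. Integrating over $I$ gives
$$\sum(\text{gap length})^2\le CL^{2/3}.\tag{16}$$

*Step 3: $V$ is not too small.* The function $V/P_a$ has no zero in $I$. By (13), the measure $P_a\psi$ has one sign on $I$, one sign to its left, and one sign to its right. Choose $b_-\in(-1,0)$ and $b_+\in(\ell,\ell+1)$ with no atom of $\eta$ in $[b_-,0)\cup(\ell,b_+]$. Then there is a sublist $b$ of $(b_-,b_+)$, of length $m\le2$, such that
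$$P_a(z)\prod_{j}(z-b_j)\,d\psi(z)$$
has one sign on the whole line.

Fix $x_*\in I$. Choose $u=(u_0,\dots,u_m)$ outside $a$, within distance $4$ of $x_*$, with mutual distances at least $1$. Let $u^i$ be $u$ without $u_i$.

Since $\Pi V=V$, we have $\int R(x,z)\,d\psi(z)=V(x)$. Expand $R[u,(b,z)]$ along its last column and integrate against $\psi$. By part 1 of Lemma 4, there is no cancellation in the integral. Hence
$$\sum_i|V(u_i)|\,\big|R[u^i,b]\big|\ge\int_J\big|R[u,(b,z)]\big|\,d\eta(z).$$
On the left use the Cauchy–Schwarz inequality $R[u^i,b]^2\le R[u^i,u^i]R[b,b]$. On the right use part 2 of Lemma 4. Dividing by $(R[u,u]R[b,b])^{1/2}$ gives
$$\sum_i\frac{|V(u_i)|}{\Delta(u_i\mid u^i)}\ge e^{-T/2}\int_J\Delta(z\mid b)\,d\eta(z),\tag{17}$$
where $T$ is the largest, over $z\in J$, of the squared distances between the sorted lists $(a,u)$ and $(a,b,z)$.

To bound $T$, sort the merged list $(a,u,b,z)$. Corresponding entries of the two sorted lists are at most three places apart in it. So $T$ is at most nine times the sum of its squared gaps. The added points lie within distance $C$ of $I$, and (16) gives $T\le CL^{2/3}$.

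We bound both sides of (17) by putting test functions into (11). Let $q$ be a polynomial of degree at most two with coefficients bounded by $Q$. Appendix IV shows that, for any real $x'$ and $\rho\ge0$,
$$\big\|V(x)\,q(x-x')\,e^{-(x-x')^2/8}\big\|\le CQ\Big(\max_{|x-x'|\le\rho}|V(x)|+e^{-\rho^2/10}\Big)^{1/8}.\tag{18}$$

For $z\in J$, use the function $V(x)\prod_j(x-b_j)\,e^{-(x-z)^2/8}$. It has norm at most $CL$, and modulus at least $1/2$ at $z$. Thus $\Delta(z\mid b)\ge c/L$.

For $u_i$, use $F_i(x)=V(x)\prod_{j\ne i}(x-u_j)\,e^{-(x-x_*)^2/8}$. Since $|F_i(u_i)|\ge c|V(u_i)|$, the $i$th term on the left of (17) is at most $C\|F_i\|$.

Now (15), (17) and (18) give
$$\max_{|x-x_*|\le\rho}|V(x)|+e^{-\rho^2/10}\ge e^{-CL^{2/3}}.$$
For $\rho=C_3L^{1/3}$, with $C_3$ large and independent of $A$, we conclude that
$$\max_{|x-x_*|\le\rho}|V(x)|\ge e^{-\rho^2/20}.\tag{19}$$

*Step 4: Counting.* Choose $A$ so large that $\rho\le H$ and $e^{-c_0H^2/3}\le\frac12e^{-\rho^2/20}$. By (14) and (19), $|f-1|\ge\frac12e^{-\rho^2/20}$ at some point within $\rho$ of $x_*$. By (3) and (4), $|f-1|\le Ce^{8\rho^2}$ on the complex disc of radius $4\rho$ about that point.

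Jensen's formula bounds the number of zeros of $f-1$ within $\rho$ of $x_*$ by $C\rho^2$. Covering $I$ by $CL/\rho$ such intervals gives at most $CL\rho\le CL^{4/3}$ support vectors in $I$. Summing over the finitely many intervals completes the proof. ∎

By (2), the theorem gives the learning curve.

**Corollary 3:** For separated classes, in particular for the one-class SVM, and $\sigma\le\sigma_0$,
$$\varepsilon_N\ge c\min\Big\{\frac1{\log(e+N\sigma^d)},\ \frac{\sigma^{-4d/3}}N\Big\}.$$
For $d=1$, the reverse inequality holds with another constant.

## IV. EXAMPLE: WIDTHS THAT DEPEND ON THE SAMPLE SIZE

Let $\sigma=N^{-\beta}$ and $N\to\infty$. Constants may now depend on $\beta$.

*Case 1: $\beta\ge1/d$.* Theorem 1 gives $\mathbb ES\asymp N$. The almost orthogonal extreme of [3] lies at the far end of this range.

*Case 2: $3/(4d)\le\beta<1/d$.* A typical feature vector is now strongly correlated with about $N^{1-\beta d}$ others, so the features are far from orthogonal. Nevertheless $\mathbb ES\ge cN/\log N$. This is the exact order for $d=1$, and it is exact up to $(\log\log N)^{d+1}$ for $d\ge2$. The count barely responds to the width in this range.

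*Case 3: $0<\beta<3/(4d)$, separated classes.* Theorem 2 gives $\mathbb ES\ge cN^{4d\beta/3}$, which is the exact order for $d=1$. This exceeds by a power of $N$ the number $N^{d\beta}$ of balls of radius $\sigma$ needed to cover the data.

*Case 4: $\beta\le0$, separated classes, $d=1$.* The number of support vectors is bounded. This range contains the other extreme of [3], where the feature vectors are almost equal.

Cases 2–4 yield a rule for the kernel of the one-class SVM on the line. For $0<\theta<1$, its false rejection rate is $O(N^{-\theta})$ exactly when $\sigma\gtrsim N^{-3(1-\theta)/4}$. In dimension $d$, Corollary 3 shows that the condition $\sigma\gtrsim N^{-3(1-\theta)/(4d)}$ is necessary. So a width much larger than the distance between neighboring examples does not by itself give a polynomial rate.

## V. CONCLUSION

For noiseless data in a fixed dimension, the hard-margin Gaussian $\nu$-SVM leaves the almost orthogonal extreme very slowly. The fraction of support vectors decays only logarithmically in the number of examples per kernel volume, because it is governed by the largest gaps of the sample. For separated classes on the line, this regime ends at $N\asymp\sigma^{-4/3}\log(1/\sigma)$, and the count then stays of order $\sigma^{-4/3}$.

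Several questions remain. For $d\ge2$, the bounds of Theorem 1 differ by a power of $\log\log\lambda$, and we have no upper bound matching $\sigma^{-4d/3}$. The leading constants are undetermined, and offsets and soft margins are not covered. Finally, for two classes $\varepsilon_N$ is the probability of violating the margin. It bounds the misclassification probability from above, but our lower bounds do not transfer to the latter.

## APPENDIX I
### PROOF OF LEMMA 1

Since $\sum\alpha_i=\|f\|^2$, it suffices to find $F$ with $y_iF(x_i)\ge1$ for all $i$ and $\|F\|^2\le e^{L/4}$.

For separated classes, let $A_\pm$ be the $\sqrt L$-neighborhoods of $\Omega_\pm$. The function $F=2\gamma_1*(\mathbf 1_{A_+}-\mathbf 1_{A_-})$ is feasible for large $L$, and $\|F\|^2\le CL^d$.

In general, let $r=L^{-0.4}$, and note that $N\le L^{1.35d}$. Some input has $50$ others within distance $r$ with probability at most $N(C\lambda r^d)^{50}\le C/L$. Two inputs are within distance $L^{-3}$ with probability at most $CN\lambda L^{-3d}\le C/L$. Exclude both events.

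Fix a real Schwartz function $\vartheta$ with $\vartheta(0)=1$ and spectrum in the unit ball. Define
$$g_i(x)=\vartheta\big(L^{0.45}(x-x_i)\big)\prod_{j:\,0<|x_j-x_i|\le r}\frac{(x-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2}.$$
Then $g_i(x_i)=1$, and $g_i$ vanishes at the other inputs within distance $r$. At the remaining inputs, the product is at most $L^C$, and the argument of $\vartheta$ has length at least $L^{0.05}$. So $|g_i|\le1/(2N)$ there.

Hence $F=2\sum y_ig_i$ is feasible. Its spectrum lies in $B(0,L^{0.45})$, and its $L^2$ norm is at most $L^C$. Therefore $\|F\|^2\le L^C\exp(L^{0.9}/2)\le e^{L/4}$. ∎

## APPENDIX II
### PROOF OF (5)

Fix a real Schwartz function $\vartheta$ with $0\le\hat\vartheta\le1$ and $\hat\vartheta=1$ on $B(0,2)$. Put $\chi(u)=H^d\vartheta(Hu)e^{-2|u|^2}$. For a standard normal vector $Z$,
$$\hat\chi(\xi)=\mathbb E\,\hat\vartheta\big((\xi+2Z)/H\big).$$
So $0\le\hat\chi\le1$, and $1-\hat\chi(\xi)\le Ce^{-cH^2}$ for $|\xi|\le H$.

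Fourier inversion shows that $h=\gamma_t-\chi*\gamma_t$ satisfies $|h|\le Ce^{-cH^2}$. Also $|h(u)|\le Ce^{-|u|^2/4}$, because $\int|\chi(u)|e^{|u|^2/2}du\le C$. Taking the geometric mean of these bounds and using tameness, we get
$$|F-\chi*F|=|h*\psi|\le Ce^{-cH^2}.$$

For $|u-u'|\le\epsilon/H$, the mean value theorem gives $|\chi(u)-\chi(u')|\le\epsilon k_H(u)$, where
$$k_H(u)=CH^d(1+H|u|)^{-d-1}e^{-|u|^2}.$$
This proves (5), and $k_H$ satisfies the stated integral bound uniformly in $H$. ∎

## APPENDIX III
### PROOF OF LEMMA 4

For strictly increasing $p,q\in\mathbb R^n$, put $E(p,q)=\det(e^{p_iq_j})$. This determinant is positive, by the total positivity of the exponential kernel [20]. We claim that the matrix
$$M_{ij}=\frac{\partial^2\log E}{\partial p_i\,\partial q_j}$$
is doubly stochastic.

Let $p'$ and $q'$ be obtained by slightly increasing $p_i$ to $p_i'$ and $q_j$ to $q_j'$. Sylvester's determinant identity gives
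$$E(p,q)E(p',q')-E(p,q')E(p',q)=E(p\cup p_i',\,q\cup q_j')\;E(p\setminus p_i,\,q\setminus q_j)>0,$$
with all lists sorted. Hence $M_{ij}\ge0$. Adding $t$ to every $q_j$ multiplies $E$ by $e^{t\sum p_i}$. So $\sum_j\partial_{q_j}\log E=\sum_ip_i$, and every row of $M$ sums to one. By symmetry, so does every column.

A doubly stochastic matrix has operator norm at most one. With $p_s=p+s(q-p)$, it follows that
$$\log\frac{E(p,p)E(q,q)}{E(p,q)^2}=\int_0^1\!\!\int_0^1(q-p)^{\mathsf T}M(p_s,p_t)(q-p)\,ds\,dt\le|p-q|^2.$$
The determinant $D(p,q)=\det(\gamma_1(p_i-q_j))$ differs from $E(p,q)$ by positive row and column factors, which cancel in this ratio. Thus
$$D(p,q)^2\ge e^{-|p-q|^2}D(p,p)D(q,q).\tag{20}$$

Suppose first that the entries of $a$ are distinct. The Schur complement formula gives
$$R[u,z]=D\big((a,u),(a,z)\big)/D(a,a).$$
Part 2 of the lemma is then (20). For unsorted lists, the sign of $D$ is the product of the signs of their Vandermonde determinants, which gives part 1.

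For general $a$, the kernel of $\Pi$ is spanned by the successive divided differences of $x\mapsto k_x$ on $a$. These are linearly independent and continuous in $a$. So $R$ is continuous in $a$, and both statements pass to the limit. ∎

## APPENDIX IV
### PROOF OF (18)

Take $x'=0$ and $Q=1$, and let $F$ be the function in (18). By (3),
$$|F(x+it)|\le C(1+x^2+t^2)\,e^{5t^2/8-x^2/8}.$$
Shift the contour of the Fourier integral to $t=-4\xi/5$. This gives
$$|\hat F(\xi)|\le C(1+\xi^2)e^{-2\xi^2/5}\le Ce^{-\xi^2/3}.$$
We also have $|\hat F|\le\int|F|\le C\omega$, where $\omega=\max_{|x|\le\rho}|V|+e^{-\rho^2/10}$. Combining the two bounds gives $|\hat F|^2\le C\omega^{1/4}e^{-7\xi^2/12}$. Since $7/12>1/2$, we obtain $\|F\|^2\le C\omega^{1/4}$. ∎

## APPENDIX V
### AN UPPER BOUND FOR WIDE KERNELS

Let $d=1$, let the classes be separated, and let $L\le L_0$. The rescaled inputs lie in $[-DL,DL]$ for a constant $D$. There is a fixed polynomial $q$, of some degree $k$, with $\pm q(x/L)\ge1$ on $\Omega_\pm$. The function $Cq(x/L)\gamma_1(x)$ is feasible. Hence $\|f\|\le CL^{-k}$, and $|f(z)|\le CL^{-k}e^{|z|^2}$ for complex $z$.

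Suppose both labels occur in the sample. Then each of $f\pm1$ has modulus at least $2$ at some input. Apply Jensen's formula about that input, with radii $2DL$ and $4DL_0$. The number of zeros in $[-DL,DL]$ is at most
$$\frac{\log(CL^{-k})}{\log(2L_0/L)}\le C.$$

Suppose only one label occurs. Then we may take $k=0$, so $\sum\alpha_i\le C$. It follows that $|f|\le1/2$ at a point within bounded distance of the inputs. Jensen's formula about that point again gives $S\le C$. In both cases $S\ge1$, since $f\ne0$. ∎
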